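# Learning Coverage Functions from Inaccurate Labels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coverage functions are the non-negative linear combinations of monotone disjunctions. Feldman and Kothari showed that they are learnable from exactly labeled uniform examples in fully polynomial time, and agnostically in time $n^{O(\log(1/\epsilon))}$. We ask how accurate the labels must be for polynomial time to suffice. For prediction error $\epsilon$, the threshold turns out to be $\epsilon^{3/2}$.

For every $\gamma>0$ we give fully polynomial agnostic algorithms with error $O(\mathrm{opt}^{2/3-\gamma})+\epsilon$, in both $\ell_1$ and $\ell_2$. In contrast, any exponent above $2/3$ has statistical query complexity $n^{\Omega(\log(1/\epsilon))}$.

We also determine the complexity beyond the threshold. If the labels have root mean square error $\epsilon^{\kappa}$ with $1<\kappa<3/2$, then the optimal exponent of $n$ for statistical query learning with $\ell_1$-error $\epsilon$ is $(H^{-1}(3-2\kappa)+o(1))\log_2(1/\epsilon)$, where $H$ is the binary entropy.

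## 1 Introduction

This paper is about learning coverage functions from examples whose labels are slightly wrong. For non-empty $S\subseteq[n]$, let $\mathsf{OR}_S:\{-1,1\}^n\to\{0,1\}$ indicate that $x_i=-1$ for some $i\in S$. The class $\mathcal{CV}$ of coverage functions consists of the non-negative combinations of these disjunctions and the constant $1$ with total weight at most $1$. Such functions model valuations, and they describe the answers to conjunction counting queries on a data set [GHRU11]. In both uses, the observed values are often rounded or perturbed.

Let $\mathcal P$ be a distribution of examples $(x,y)\in\{-1,1\}^n\times[0,1]$ in which $x$ is uniform. We write
$$\mathrm{err}_p(h)=\big(\mathbf E|y-h(x)|^p\big)^{1/p},\qquad \mathrm{opt}_p=\min_{c\in\mathcal{CV}}\mathrm{err}_p(c).$$

Feldman and Kothari [FK14] gave two algorithms for this setting. The first assumes exact labels and reaches error $\epsilon$ in time $\tilde O(n)\cdot\mathrm{poly}(1/\epsilon)$. The second reaches $\ell_1$-error $\mathrm{opt}_1+\epsilon$ in time $n^{O(\log(1/\epsilon))}$, which is optimal if learning sparse parities with noise is hard.

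That hardness result concerns the last additive $\epsilon$ of the error. It leaves open whether error $O(\mathrm{opt}_1)+\epsilon$ is achievable in polynomial time, as it is for origin-centered halfspaces under the Gaussian distribution [ABL17]. On the positive side, the first algorithm of [FK14] needs Fourier coefficients only to within $\Theta(\epsilon^2)$, so it implicitly gives error $O(\sqrt{\mathrm{opt}_1})+\epsilon$. We know of no better fully polynomial guarantee. How much must an efficient learner amplify the error in its labels?

### 1.1 Our Results

#### 1.1.1 Agnostic learning in fully polynomial time

We first improve the exponent from $1/2$ to anything below $2/3$.

**Theorem 1.1.** *Fix $p\in\{1,2\}$ and $\gamma\in(0,1/3]$. There is an algorithm that, given $\epsilon>0$ and examples from $\mathcal P$, with probability at least $2/3$ outputs $h$ such that*
$$\mathrm{err}_p(h)\le O_\gamma\big(\mathrm{opt}_p^{\,2/3-\gamma}\big)+\epsilon .$$
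*It runs in time $\tilde O(n)\cdot\mathrm{poly}(1/\epsilon)$ and uses $\log n\cdot\mathrm{poly}(1/\epsilon)$ examples. The degree of the polynomials is $O(\gamma^{-1}\log(1/\gamma))$.*

The exponent comes from balancing two losses. Ignoring the disjunctions of length greater than $t$ costs $2^{-t}$ in $\ell_1$. Among the shorter disjunctions, noise of size $\eta$ can conceal a component of norm at most about $2^{t/2}\eta$. The two losses meet at $\eta^{2/3}$. For $\ell_2$-error the first loss is too large, and we compensate by also examining the spectrum of the squared residual.

#### 1.1.2 Optimality of the exponent

All our algorithms use only statistical queries (SQs). The *cost* of an algorithm that makes $q$ queries of tolerance $\tau$ is $q/\tau^2$ (see Sec. 2.1).

**Theorem 1.2.** *Fix $p\in\{1,2\}$, $a>2/3$ and $C>0$. For all sufficiently small $\epsilon$ and all $n\ge\epsilon^{-3}$, every SQ algorithm that guarantees $\mathrm{err}_p(h)\le C\cdot\mathrm{opt}_p^{\,a}+\epsilon$ has cost $n^{\Omega(\log(1/\epsilon))}$.*

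Thus, up to a constant in the exponent of $n$, reaching error $\mathrm{opt}_1^{0.67}+\epsilon$ is as expensive as reaching $\mathrm{opt}_1+\epsilon$. The theorem also excludes cost $\mathrm{poly}(n)\cdot F(\epsilon)$ for every function $F$.

#### 1.1.3 The tradeoff between time and label accuracy

By *$(\eta,\epsilon)$-learning* we mean finding $h$ with $\mathrm{err}_1(h)\le\epsilon$ under the promise $\mathrm{opt}_2\le\eta$. For this problem we find the leading constant in the exponent of $n$. Logarithms are to base $2$. For $\kappa\in(1,3/2)$, let $\delta_\kappa\in(0,1/2)$ be the solution of
$$H(\delta_\kappa)=3-2\kappa .$$

**Theorem 1.3.** *Fix $\kappa\in(1,3/2)$ and $\delta\in(0,1/2)$. The following hold for all sufficiently small $\epsilon$.*

1. *$(\epsilon^{3/2}/15,\epsilon)$-learning is possible with time and SQ cost $\tilde O(n)\cdot\mathrm{poly}(1/\epsilon)$.*
2. *If $\delta>\delta_\kappa$, then $(\epsilon^\kappa,\epsilon)$-learning is possible with time and SQ cost $\tilde O(n^{\delta\log(1/\epsilon)})\cdot\mathrm{poly}(1/\epsilon)$.*
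3. *If $\delta<\delta_\kappa$ and $n\ge\epsilon^{-2}$, then $(\epsilon^\kappa,\epsilon)$-learning has SQ cost at least $\epsilon^4(\epsilon^2n)^{\delta\log(1/\epsilon)}$. For tolerance $\tau\ge2^{-\log^3(1/\epsilon)/4}$, this holds even when every label is within $\epsilon^\kappa$ of the target.*

The hard target takes values on a grid, and the noise only decides whether to move each value by one grid step. We show that this single bit of freedom suffices to make the label essentially independent of any $\delta\log(1/\epsilon)$ input variables.

### 1.2 Related Work

The closest work is [FK14]. We use its formula for the spectrum of a coverage function and its search that grows Fourier sets one variable at a time. A similar search appears in [KST09]. Learning by $\ell_1$ regression is from [KKMS08], and it was applied to submodular functions in [CKKL12]. For general submodular functions, exponential dependence on a power of $1/\epsilon$ is necessary even with exact labels [FKV13, FV15]. Our question is specific to random examples, since with value queries one can use the sparse regression of [GKK08].

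Fully polynomial guarantees that are weaker than $\mathrm{opt}+\epsilon$ have been studied mainly for geometric classes [ABL17, DKS18], including very recently for halfspaces over the hypercube [NOR26]. Applying a non-linear function to the labels in order to outperform correlational queries is a known idea; see for example [CM20].

The nearest precursor of our lower bound is the work of Dachman-Soled et al. [DFTWW15]. They showed that the Tribes function is close in $\ell_1$ to a bounded function without low-degree Fourier coefficients, and they related such resilience to agnostic SQ learning. Our target also consists of disjoint tribes. However, we must treat every value of a real label, use noise that is small pointwise, and avoid factors exponential in the degree, which would change $\delta_\kappa$. The passage from resilience to SQ hardness is standard [BFJKMR94, DFTWW15, JMS24].

## 2 Preliminaries

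Let $A_S(x)=\prod_{i\in S}\frac{1+x_i}{2}$, so that $A_\emptyset=1$ and otherwise $A_S=1-\mathsf{OR}_S$. Replacing $c$ by $g=1-c$ and $y$ by $1-y$ does not change any of our problems. From now on the targets are therefore the functions
$$g=\sum_{S\subseteq[n]}\alpha_SA_S,\qquad \alpha_S\ge0,\quad\sum_S\alpha_S\le1. \tag{1}$$
We write $f(x)=\mathbf E[y\mid x]$. If $g$ attains $\mathrm{opt}_p$, then $\|f-g\|_p\le\mathrm{opt}_p$ by Jensen's inequality. Also $\mathrm{opt}_p\le1/2$, since the constant $1/2$ has the form (1).

Let $B(s,D)=\Pr[\mathrm{Bin}(s,1/2)\le D]$. If $s\to\infty$ and $D/s\to\delta\in(0,1/2)$, then
$$B(s,D)=2^{-(1-H(\delta)+o(1))s}. \tag{2}$$

### 2.1 Learning Models

A statistical query [Kea98] is a function $\phi(x,y)\in[-1,1]$. The answer is any number within the tolerance $\tau\le1$ of $\mathbf E_{\mathcal P}[\phi]$. An SQ algorithm makes at most $q\geq 1$ adaptive queries and must succeed with probability $2/3$ against every valid oracle.

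We describe our algorithms in this model. Their queries come in $\mathrm{poly}(1/\epsilon)$ non-adaptive batches. By Hoeffding's inequality, $O(\tau^{-2}\log(2q))$ fresh examples per batch make all answers valid with probability $2/3$. This gives the stated bounds for random examples.

We need $\ell_1$ regression in SQ form. This is a standard use of gradient methods [FGV17], and we include a proof in App. A.

**Lemma 2.1.** *Given a family $\mathcal T$ of subsets of $[n]$ and $\epsilon\in(0,1)$, one can minimize $\mathrm{err}_1\big(\sum_{U\in\mathcal T}a_U\prod_{i\in U}x_i\big)$ over $\|a\|_2\le1$ to within $\epsilon$. This takes polynomial time and $O(1/\epsilon^2)$ batches of $|\mathcal T|$ queries of tolerance $\epsilon/(4\sqrt{|\mathcal T|})$.*

### 2.2 Fourier Analysis on the Boolean Cube

Let $\chi_U(x)=\prod_{i\in U}x_i$ and $\hat G(U)=\mathbf E[G\chi_U]$. For a family $\mathcal F$ of sets, put $\mathrm{wt}(G,\mathcal F)=\sum_{U\in\mathcal F}\hat G(U)^2$. We use the hypercontractive inequality [O'D14, Ch. 9–10] in the form
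$$\sum_U\rho^{|U|}\hat G(U)^2\le\|G\|_{1+\rho}^2\qquad(0\le\rho\le1). \tag{3}$$

Call $G$ *spectrally positive* if its Fourier coefficients are non-negative and sum to at most $1$. Such a function satisfies $|G|\le1$. The property is preserved by squaring and by deleting Fourier coefficients. As observed in [FK14], a function of the form (1) has
$$\hat g(U)=\sum_{S\supseteq U}\alpha_S2^{-|S|}. \tag{4}$$
Hence $g$ is spectrally positive, $\hat g(U)\le2^{-|U|}$, and $\hat g(U)\le\hat g(T)$ whenever $T\subseteq U$.

## 3 Agnostic Learning in Fully Polynomial Time

### 3.1 Structural Results

A search through the spectrum rejects some family $\mathcal N$ of sets and, as a result, misses a larger family $\mathcal F$. Our first lemma bounds the resulting error by comparing the two families inside small cubes.

**Lemma 3.1.** *Let $g$ have the form (1), let $t\ge1$ be an integer and let $b>0$. Suppose that $|\mathcal N\cap2^W|\ge b\,|\mathcal F\cap2^W|$ for every $W\subseteq[n]$ with $|W|\le t$. Then there is a spectrally positive $G$, with spectrum contained in $\{U\notin\mathcal F:|U|\le t\}$, such that*
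$$\|g-G\|_1\le2^{-t}+\sqrt{\mathrm{wt}(g,\mathcal N)/b}.$$

*Proof.* Let $g_t=\sum_{|S|\le t}\alpha_SA_S$. Then $\|g-g_t\|_1\le2^{-t}$ and $0\le\hat g_t\le\hat g$. Squaring (4) shows that for every family $\mathcal X$,
$$\mathrm{wt}(g_t,\mathcal X)=\sum_{|S|,|S'|\le t}\alpha_S\alpha_{S'}2^{-|S|-|S'|}\,\big|\mathcal X\cap2^{S\cap S'}\big|.$$
Therefore $\mathrm{wt}(g_t,\mathcal F)\le\mathrm{wt}(g_t,\mathcal N)/b\le\mathrm{wt}(g,\mathcal N)/b$. Obtain $G$ from $g_t$ by deleting the coefficients in $\mathcal F$. Then $\|g_t-G\|_1\le\|g_t-G\|_2=\sqrt{\mathrm{wt}(g_t,\mathcal F)}$. ∎

The weight of the rejected sets can be charged to the noise, however many such sets there are.

**Lemma 3.2.** *Let $G$ be spectrally positive, and suppose that $|\hat F(U)|\le2\theta$ for all $U\in\mathcal N$. Then $\mathrm{wt}(G,\mathcal N)\le4\theta+\mathrm{wt}(F-G,\mathcal N)$.*

*Proof.* Put $u=F-G$. For $U\in\mathcal N$,
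$$\hat G(U)^2\le\hat G(U)\big(2\theta+|\hat u(U)|\big)\le2\theta\hat G(U)+\tfrac12\hat G(U)^2+\tfrac12\hat u(U)^2.$$
Rearrange and sum, using $\sum_U\hat G(U)\le1$. ∎

Noise of $\ell_1$-norm $\eta$ can have total Fourier weight as large as $\eta$, whereas we need about $\eta^2$. We will therefore rely only on the first few levels of the search. The next lemma collects the required estimates, the second of which is a form of the level-$d$ inequality.

**Lemma 3.3.** *Let $0<\eta\le1/2$, and let $k\ge2$ and $1\le t\le\lceil2\log(1/\eta)\rceil$ be integers. Put $d=\lceil t/k\rceil$ and*
$$\Lambda=2k\,\eta^{-(4+2\log k)/k}.$$

1. *A set of size at most $t$ has at most $\Lambda$ subsets of size at most $d$.*
2. *If $|u|\le1$ and $\|u\|_1\le a$, where $a\ge\eta^2$, then $\sum_{|U|\le d}\hat u(U)^2\le\Lambda a^2$.*

*Proof.* Since $d\le1+(t-1)/k$, we have $k^d\le k\eta^{-2(\log k)/k}$. The number of subsets in part 1 is at most
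$$\sum_i\binom ti k^{d-i}=k^d(1+1/k)^t\le2k^d\eta^{-3/k}.$$
For part 2, inequality (3) with $\rho=1/k$ bounds the sum by
$$k^d\|u\|_{1+1/k}^2\le k^da^{2k/(k+1)}\le k^d\eta^{-4/k}a^2.\qquad∎$$

### 3.2 Searching the Spectrum

A *prefix* of $U\subseteq[n]$ consists of its $j$ smallest elements, for some $0\le j\le|U|$. Given $s$ and $D$, call $U$ an *extension* of $T$ if $T$ is a proper prefix of $U$ and $|U|\le\min\{s,|T|+D\}$.

The search below takes one or two *labels*, meaning known functions $\ell(x,y)\in[0,1]$. Each Fourier coefficient of $F_\ell(x)=\mathbf E[\ell(x,y)\mid x]$ can be estimated with one query.

**Algorithm 1: $\mathrm{Search}(s,D,\theta)$**

1. Set $\mathcal S=\{\emptyset\}$.
2. Take a member $T$ of $\mathcal S$ that has not been processed. For every extension $U$ of $T$ and every label $\ell$, estimate $\hat F_\ell(U)$ to within $\theta/2$.
3. Whenever an estimate for $U$ has magnitude at least $\theta$, add all prefixes of $U$ to $\mathcal S$.
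4. Repeat from step 2 until all members are processed, and return $\mathcal S$.

Let $\mathcal N$ denote the family of extensions of members of the final $\mathcal S$ that are not themselves in $\mathcal S$. Let $\mathcal N_d=\{U\in\mathcal N:|U|\le d\}$.

**Lemma 3.4.** *The search has the following properties.*

1. *$\mathcal S$ is closed under prefixes, $|\mathcal S|\le1+8s/\theta^2$, and at most $2|\mathcal S|n^D$ queries are made.*
2. *$|\hat F_\ell(U)|\le2\theta$ for every $U\in\mathcal N$ and every label $\ell$.*
3. *If $|U|\le t\le s$ and $U$ is not a union of $k$ members of $\mathcal S$, then $U$ contains a set $T\in\mathcal N_{\lceil t/k\rceil}$ that consists of a member of $\mathcal S$ and one more element.*

*Proof.* By Parseval's identity, each label has at most $4/\theta^2$ coefficients of magnitude at least $\theta/2$. Each set has at most $n^D$ extensions. This gives part 1. Every set in $\mathcal N$ was tested and rejected, which gives part 2.

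For part 3, split $U$ into $k$ possibly empty parts of size at most $\lceil t/k\rceil$. Some part is not in $\mathcal S$. Take $T$ to be its shortest prefix outside $\mathcal S$. ∎

We now fix the parameters for Theorem 1.1. Assume $\epsilon\le1/2$. Choose $k=O(\gamma^{-1}\log(1/\gamma))$ with $(4+2\log k)/k+4^{-k}\le\gamma$, and set
$$s=\lceil2\log(1/\epsilon)\rceil,\qquad\theta=\epsilon^4.$$
For the analysis only, let $g$ attain $\mathrm{opt}_p$, let $\eta=\max\{\mathrm{opt}_p,\epsilon\}$, and let $\Lambda\geq 4$ be as in Lemma 3.3. It suffices to prove $\mathrm{err}_p(h)\le C_\gamma\eta^{2/3-\gamma}$ for some $C_\gamma\ge 1$. Running the algorithm with $(\epsilon/C_\gamma)^3$ in place of $\epsilon$ then gives the theorem.

### 3.3 Learning with $\ell_1$-Error

*Proof of Theorem 1.1 for $p=1$.* Run $\mathrm{Search}(s,1,\theta)$ with the label $y$. Let $\mathcal T$ be the family of all unions of $k$ members of $\mathcal S$, and return the hypothesis $h$ given by Lemma 2.1. Since $|\mathcal T|\le|\mathcal S|^k=(1/\epsilon)^{O(k)}$, the resource bounds hold.

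Let $t=\lceil\frac23\log(1/\eta)\rceil$, $d=\lceil t/k\rceil$ and $\mathcal F=\{U\notin\mathcal T:|U|\le t\}$. By Lemma 3.4, every member of $\mathcal F$ contains a member of $\mathcal N_d$. So $\mathcal F$ and $\mathcal N_d$ satisfy the hypothesis of Lemma 3.1 with $b=2^{-t}$.

We have $|f-g|\le1$ and $\|f-g\|_1\le\eta$. Lemmas 3.2 and 3.3 give
$$\mathrm{wt}(g,\mathcal N_d)\le4\theta+\Lambda\eta^2\le2\Lambda\eta^2.$$
Thus some spectrally positive $G$ with spectrum in $\mathcal T$ satisfies
$$\|g-G\|_1\le2^{-t}+\sqrt{2^{t+1}\Lambda\eta^2}\le(1+2\sqrt\Lambda)\,\eta^{2/3}.$$
This $G$ is feasible in Lemma 2.1. Hence
$$\mathrm{err}_1(h)\le\eta+(1+2\sqrt\Lambda)\eta^{2/3}+\epsilon=O_\gamma(\eta^{2/3-\gamma}).\qquad∎$$

### 3.4 Learning with $\ell_2$-Error

In $\ell_2$, discarding the sets of size greater than $t$ can cost about $2^{-t/2}$, so the previous argument gives only the exponent $1/2$. We recover the loss by using the fact that the square of the unlearned part of $g$ is again spectrally positive.

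**Algorithm 2: Learning with $\ell_2$-error**

Start with $\mathcal T=\emptyset$ and $h=0$. Perform the following round $k$ times, and return $h$.

1. Let $z(x,y)$ be $y-h(x)$ clipped to $[-1,1]$. Run $\mathrm{Search}(s,1,\theta)$ with the labels $y$ and $z^2$.
2. Let $\mathcal C$ consist of all sets of size at most $s$ of the form $U\cup T_1\cup\dots\cup T_k\cup I$, where $U\in\mathcal T\cup\{\emptyset\}$, each $T_j\in\mathcal S$, and $|I|\le1$.
3. For each $U\in\mathcal C$, obtain an estimate $\tilde f(U)$ within $\epsilon\theta/2$ of $\hat f(U)$.
4. Replace $\mathcal T$ by $\{U\in\mathcal C:|\tilde f(U)|\ge\theta\}$, and then $h$ by $\sum_{U\in\mathcal T}\tilde f(U)\chi_U$.

*Proof of Theorem 1.1 for $p=2$.* At all times $|\mathcal T|\le4/\theta^2$. Hence $|\mathcal C|\le n\cdot(1/\epsilon)^{O(k)}$ and the resource bounds hold.

For the current $\mathcal T$, define
$$r=\sum_{U\notin\mathcal T}\hat g(U)\chi_U,\qquad\sigma=\max\{\|r\|_2,\eta\}\le1.$$
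The estimation errors in $h$ have total $\ell_2$-norm at most $\epsilon$, and $\|f-g\|_2\le\eta$. So $\|h-(g-r)\|_2\le2\eta$, and therefore
$$\big(\mathbf E(y-h-r)^2\big)^{1/2}\le3\eta. \tag{5}$$

Consider one round. Let $\mathcal T,r,\sigma$ refer to its start, and $r',\sigma'$ to its end. Put $t=\lceil2\log(1/\eta)\rceil$ and $d=\lceil t/k\rceil$.

Since $|r|\le1$, clipping preserves (5), so $\mathbf E(z-r)^2\le9\eta^2$. By Cauchy–Schwarz, $\mathbf E|z^2-r^2|\le3\eta(2\sigma+3\eta)\le15\eta\sigma$. Apply Lemma 3.2 to both labels, bounding the noise by Parseval's identity for $y$ and by Lemma 3.3 for $z^2$. This gives
$$\mathrm{wt}(g,\mathcal N_d)\le5\eta^2,\qquad\mathrm{wt}(r^2,\mathcal N_d)\le450\,\Lambda\eta^2\sigma^2. \tag{6}$$

Three kinds of sets contribute to $\|r'\|_2^2$. Those of size greater than $t$ contribute at most $2^{-t}\le\eta^2$, by (4). The members of $\mathcal C$ discarded in step 4 contribute at most $5\eta^2$, by Lemma 3.2. It remains to bound the weight of $\mathcal F=\{U\notin\mathcal C:|U|\le t\}$.

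For $T\in\mathcal N_d$, define
$$w(T)=\sum_{U\in\mathcal F,\,U\supseteq T}\hat g(U)^2,\qquad m(T)=\sum_{U\in\mathcal F,\,U\supseteq T}\hat g(U).$$
Lemma 3.4 gives $\mathrm{wt}(g,\mathcal F)\le\sum_Tw(T)$, and Lemma 3.3 gives $\sum_Tm(T)\le\Lambda$.

We bound $w(T)$ in two ways. By monotonicity of the coefficients, $w(T)\le\hat g(T)m(T)$. Next, suppose that $T\subseteq U\in\mathcal F$. Because $D=1$, the set $T$ is a member of $\mathcal S$ plus one element. So neither $U$ nor $U\setminus T$ is in $\mathcal T$, as otherwise $U$ would be in $\mathcal C$. All coefficients of $r$ are non-negative, and hence
$$\widehat{r^2}(T)=\sum_U\hat r(U)\hat r(U\triangle T)\ge\sum_{U\in\mathcal F,\,U\supseteq T}\hat g(U)\hat g(U\setminus T)\ge w(T).$$
Taking the geometric mean of the two bounds, and applying Hölder's inequality and (6),
$$\mathrm{wt}(g,\mathcal F)\le\sum_{T\in\mathcal N_d}\sqrt{\widehat{r^2}(T)\,\hat g(T)\,m(T)}\le\mathrm{wt}(r^2,\mathcal N_d)^{1/4}\,\mathrm{wt}(g,\mathcal N_d)^{1/4}\Lambda^{1/2}\le7\Lambda\eta\sqrt\sigma.$$

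It follows that $\sigma'^2\le13\Lambda\eta\sqrt\sigma$. With $\sigma_*=(13\Lambda\eta)^{2/3}$, this reads $\sigma'/\sigma_*\le(\sigma/\sigma_*)^{1/4}$. After $k$ rounds,
$$\sigma\le\sigma_*^{1-4^{-k}}=O_\gamma(\eta^{2/3-\gamma}).$$
Finally, $\mathrm{err}_2(h)\le\sigma+3\eta$ by (5). ∎

## 4 Trading Time for Label Accuracy

A search that looks $D$ elements ahead forces the noise to cancel many more coefficients.

**Theorem 4.1.** *Given integers $1\le D\le s$ and $\eta\in(0,1)$ with $\mathrm{opt}_2\le\eta$, one can find $h$ such that*
$$\mathrm{err}_1(h)\le2^{-s}+\frac{5\eta}{\sqrt{B(s-1,D-1)}}$$
*with time and SQ cost $\tilde O(n^D)\cdot\mathrm{poly}(s/\eta)$.*

*Proof.* Run $\mathrm{Search}(s,D,\eta^2)$ with the label $y$, and apply Lemma 2.1 to $\mathcal S$ with accuracy $\eta$. Let $g$ attain $\mathrm{opt}_2$. Lemma 3.2 and Parseval's identity give $\mathrm{wt}(g,\mathcal N)\le5\eta^2$.

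Let $\mathcal F$ be the complement of $\mathcal S$, and let $b=B(s-1,D-1)$. We verify the hypothesis of Lemma 3.1 with $t=s$. Fix $W$ with $|W|\le s$, and let $U$ be a uniformly random subset of $W$. Since $\mathcal S$ is closed under prefixes, $U\in\mathcal F$ exactly when some prefix of $U$ is outside $\mathcal S$.

Condition on the shortest such prefix being $T$. This fixes $U$ up to $\max T$ and leaves it uniform on the at most $s-1$ larger elements of $W$. With probability at least $b$, the set $U$ contains at most $D-1$ of them. In that case $U$ is an extension of $T\setminus\{\max T\}\in\mathcal S$, so $U\in\mathcal N$. Thus $\Pr[U\in\mathcal N]\ge b\Pr[U\in\mathcal F]$, as required.

Lemmas 3.1 and 2.1 now give $\mathrm{err}_1(h)\le2\eta+2^{-s}+\sqrt{5/b}\,\eta\le2^{-s}+5\eta/\sqrt b$. ∎

*Proof of parts 1 and 2 of Theorem 1.3.* Take $s=\lceil\log(2/\epsilon)\rceil$, so that $2^{-s}\le\epsilon/2$.

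For part 1, take $D=1$. Then $B(s-1,0)\ge\epsilon/2$, and with $\eta=\epsilon^{3/2}/15$ the second term in Theorem 4.1 is less than $\epsilon/2$.

For part 2, take $D=\lfloor\delta\log(1/\epsilon)\rfloor$. By (2), the second term is $\epsilon^{\kappa-(1-H(\delta))/2+o(1)}$. This is $o(\epsilon)$ because $H(\delta)>3-2\kappa$. ∎

## 5 Lower Bounds

### 5.1 Hiding a Coverage Function with Small Noise

Call a function *$D$-resilient* if its Fourier coefficients of degrees $1,\dots,D$ vanish. We place no condition on its mean.

**Theorem 5.1.** *Fix $\delta\in(0,1/2)$. For every sufficiently small $\epsilon$ there are integers*
$$s=(1-o(1))\log(1/\epsilon),\qquad n_0\le\epsilon^{-2}/2,\qquad R=\epsilon^{-(3-H(\delta))/2+o(1)},$$
*a function $g$ of the form (1) on $n_0$ variables, and a random label $y\in\{0,1/R,\dots,1\}$ with the following properties.*

1. *For every value $v$, the function $x\mapsto\Pr[y=v\mid x]$ is $\lfloor\delta s\rfloor$-resilient.*
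2. *$\Pr[|y-g(x)|>1/R]\le2^{-s^3/2}$.*
3. *$\mathbf E|y-a|\ge3\epsilon$ for every real $a$.*

The proof occupies this subsection. All inequalities are for sufficiently large $s$.

**The target.** Let $s$ be the largest integer for which $M=s^{10}2^s$ is at most $1/\epsilon$. Set
$$D=\lfloor\delta s\rfloor,\quad B=B(s,D),\quad\mu=2^{-s},\quad\xi=2^{-s^3},\quad L=\Big\lfloor\log\frac1{s^{13}\sqrt B}\Big\rfloor,\quad R=M2^{L+1}.$$
By (2), we have $0\le L\le s/2$, and $R$ has the stated size.

Take $m=(L+1)M$ disjoint blocks of $s$ variables each, so that $n_0=ms\le s^2M\le\epsilon^{-2}/2$. Let $A_j$ indicate that all variables in block $j$ equal $1$. For each $l=0,\dots,L$, give $M$ of the blocks the weight $w_j=2^l$. Define
$$Z=\sum_jw_jA_j,\qquad g=Z/R.$$
Since $\sum_jw_j<R$, the function $g$ has the form (1). For a set $W$ of blocks, write $Z_W=\sum_{j\notin W}w_jA_j$.

We use weights at all scales so that the distribution of $Z$ is flat on long intervals. The following lemma is proved in App. A.

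**Lemma 5.2.** *If $|W|,|W'|\le s$ and $z,z'$ are integers with $|z-z'|\le s2^L$, then*
$$\Pr[Z_W=z]\le2\Pr[Z_{W'}=z']+\xi.$$

**Imitating a block.** We construct a small function $V_j$ that imitates the low-degree part of $A_j$ but vanishes where $A_j=1$. Let $K_j=\mu\sum_T\chi_T$, where $T$ ranges over the subsets of block $j$ of sizes $1,\dots,D$. Let $\beta=(B-\mu)/(1-\mu)$, and put
$$V_j=\frac{K_j-\beta(A_j-\mu)}{1-\beta}.$$
Where $A_j=1$ we have $K_j=B-\mu$. It follows that
$$A_jV_j=0,\qquad\mathbf EV_j=0,\qquad\hat V_j(T)=\mu\quad\text{for $T$ in block $j$ with }1\le|T|\le D. \tag{7}$$

Since $|K_j|\le B$, we have $|V_j|\le2B$. The numerator of $V_j$ is the component of $K_j$ orthogonal to $A_j-\mu$, and $\|K_j\|_2^2\le\mu B$. Hence $\mathbf EV_j^2\le2\mu B$. As $m\mu\le s^{11}$, setting $\nu=s^6\sqrt B$ gives
$$\sum_j\mathbf E|V_j|^c\le\nu^c\qquad\text{for every integer }c\ge2. \tag{8}$$

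For a set $Q$ of blocks, let $V_Q=\prod_{j\in Q}V_j$. For $\varphi:\mathbb Z\to\mathbb R$, let $\Delta_j\varphi(z)=\varphi(z+w_j)-\varphi(z)$, and let $\Delta_Q=\prod_{j\in Q}\Delta_j$.

**Lemma 5.3.** *Let $1\le|T|\le D$, and let $W$ be the set of blocks that meet $T$. Then*
$$\mathbf E[\varphi(Z)V_Q\chi_T]=\begin{cases}\mu^{|W|}\,\mathbf E[\Delta_{W\setminus Q}\varphi(Z_W)]&\text{if }Q\subseteq W,\\0&\text{otherwise.}\end{cases}$$

*Proof.* Let $T_j$ be the part of $T$ in block $j$, and let $G$ be any function on $\{0,1\}$. Using (7),

- for $j\in W\setminus Q$, we have $\mathbf E[G(A_j)\chi_{T_j}]=\mu(G(1)-G(0))$;
- for $j\in W\cap Q$, we have $\mathbf E[G(A_j)V_j\chi_{T_j}]=\mu G(0)$;
- for $j\in Q\setminus W$, we have $\mathbf E[G(A_j)V_j]=0$.

Integrate over the blocks of $W\cup Q$ one at a time. ∎

**Biasing the last digit.** The label will essentially be $Z/R$ or $(Z+1)/R$. For $t\in\{0,\dots,R-1\}$, define
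$$\iota_t(z)=\mathbf 1[z=t],\qquad\varphi_t(z)=\mathbf 1[z>t]+\tfrac12\iota_t(z).$$
Suppose that when $Z=t$ we choose the larger label with probability $\frac12+\psi_t(x)$. Then the label exceeds $t/R$ with probability $\varphi_t(Z)+\iota_t(Z)\psi_t$. This expression involves only $\psi_t$, so each threshold can be treated separately.

**Lemma 5.4.** *For each $t$ there is a function $\bar\psi_t$ with values in $[-\frac12,\frac12]$ such that all Fourier coefficients of $\varphi_t(Z)+\iota_t(Z)\bar\psi_t$ of degrees $1,\dots,D$ have magnitude at most $\xi$.*

*Proof.* Let $p_t=\Pr[Z=t]$, and let $1\le|W|\le D$. The function $\Delta_W\varphi_t$ is bounded by $2^{|W|}$ and vanishes outside $[t-D2^L,t]$. So Lemma 5.2 gives, for all $Q\subseteq W$,
$$|\mathbf E\Delta_W\varphi_t(Z_W)|\le2^{|W|}s2^L(2p_t+\xi),\qquad|\mathbf E\Delta_{W\setminus Q}\iota_t(Z_W)|\le2^{|W\setminus Q|}(2p_t+\xi). \tag{9}$$

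If $p_t<2\xi$, take $\bar\psi_t=0$. By Lemma 5.3 and (9), each coefficient in question has magnitude at most $(2\mu)^{|W|}s2^L\cdot5\xi\le\xi$.

Now suppose $p_t\ge2\xi$. We look for a function
$$\psi_t=\sum_{1\le|Q|\le D}a_QV_Q$$
that makes $\varphi_t(Z)+\iota_t(Z)\psi_t$ exactly $D$-resilient. By Lemma 5.3, it suffices that for all $W$ with $1\le|W|\le D$,
$$a_W\Pr[Z_W=t]=-\mathbf E\Delta_W\varphi_t(Z_W)-\sum_{\emptyset\ne Q\subsetneq W}a_Q\,\mathbf E\Delta_{W\setminus Q}\iota_t(Z_W).$$
Lemma 5.2 gives $\Pr[Z_W=t]\ge p_t/4\ge(2p_t+\xi)/10$. So this triangular system has a solution.

We claim that $|a_W|\le s2^L(40s)^{|W|}$. By (9) and induction on $|W|$,
$$|a_W|\le10s2^L\sum_{Q\subsetneq W}2^{|W\setminus Q|}(40s)^{|Q|}=10s2^L(40s)^{|W|}\Big(\big(1+\tfrac1{20s}\big)^{|W|}-1\Big),$$
where the term $Q=\emptyset$ accounts for $\varphi_t$. The last factor is less than $1/10$, which proves the claim.

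Next we show that $\psi_t$ is almost always small. Let $\omega=2s^3$ and $1\le b\le D$. Expanding the power gives
$$\mathbf E\Big(\sum_{|Q|=b}a_QV_Q\Big)^\omega\le\max_{|Q|=b}|a_Q|^\omega\sum_{j_1,\dots,j_{b\omega}\in[m]}\big|\mathbf E[V_{j_1}\cdots V_{j_{b\omega}}]\big|.$$
Group the index sequences by the partition of the $b\omega$ positions into classes of equal indices. The $V_j$ are independent with mean zero, so a partition with a singleton class contributes nothing. Any other partition contributes at most $\nu^{b\omega}$, by (8). There are at most $(b\omega)^{b\omega}$ partitions. By the triangle inequality and the choice of $L$,
$$\|\psi_t\|_\omega\le s2^L\sum_{b=1}^D(40s\cdot b\omega\nu)^b\le s2^L\sum_{b\ge1}\big(80s^{11}\sqrt B\big)^b\le\frac{160}{s}\le\frac14.$$

Let $\bar\psi_t$ be $\psi_t$ clipped to $[-\frac12,\frac12]$. Then $\|\psi_t-\bar\psi_t\|_1\le2^{\omega-1}\mathbf E|\psi_t|^\omega\le\xi$. So clipping changes each Fourier coefficient of $\iota_t(Z)\psi_t$ by at most $\xi$. ∎

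*Proof of Theorem 5.1.* Given $x$, let $Y_0$ equal $Z+1$ with probability $\frac12+\bar\psi_Z(x)$, and $Z$ otherwise. For $t=0,\dots,R$, let $\pi_t(x)=\Pr[Y_0=t\mid x]$, and let $\rho_t$ be the part of $\pi_t$ of degrees $1,\dots,D$.

Each $\pi_t$ is the difference of two consecutive tail probabilities. So Lemma 5.4 gives $|\rho_t|\le\zeta$, where
$$\zeta=2n_0^D\xi\le2^{1+s^2-s^3}.$$
Moreover $\sum_t\rho_t=0$, because $\sum_t\pi_t=1$. We remove this remaining bias by a small admixture, in the spirit of [AGM03]. Define $y$ by
$$\Pr[y=t/R\mid x]=\frac{\pi_t(x)-\rho_t(x)+\zeta}{1+(R+1)\zeta}.$$
These functions are non-negative, sum to $1$, and are $D$-resilient. This proves property 1.

Each $t\notin\{Z,Z+1\}$ receives probability at most $2\zeta$, and $2(R+1)\zeta\le2^{-s^3/2}$. This proves property 2.

For property 3, let $X\sim\mathrm{Bin}(M,\mu)$ count the blocks of weight $2^L$ with $A_j=1$. Its largest point probability tends to zero, so $\mathbf E|X-a|\ge8$ for all real $a$. Conditioning on the other blocks gives $\mathbf E|g-a|\ge8\cdot2^L/R=4/M$ for all $a$. Property 2 gives $\mathbf E|y-g|\le1/M$. Hence $\mathbf E|y-a|\ge3/M\ge3\epsilon$. ∎

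### 5.2 Statistical Query Complexity

*Proof of part 3 of Theorem 1.3.* Apply Theorem 5.1 with some $\delta'\in(\delta,\delta_\kappa)$, and put $D=\lfloor\delta's\rfloor$. Since $\kappa<(3-H(\delta'))/2<3/2$, for small $\epsilon$ we have
$$D\ge\delta\log(1/\epsilon),\qquad R+1\le\epsilon^{-3/2},\qquad\big(\mathbf E(y-g)^2\big)^{1/2}\le2/R\le\epsilon^\kappa.$$

Choose $n_0$ disjoint groups of $N=\lfloor n/n_0\rfloor\ge\epsilon^2n$ coordinates. Let $J$ select one coordinate from each group, independently and uniformly. Let $\mathcal P_J$ be the distribution in which $x$ is uniform and $y$ is generated from $x_J$ as in Theorem 5.1. Every $\mathcal P_J$ satisfies the promise. Let $\mathcal P_0$ have the same marginals, with $x$ and $y$ independent.

The density of $\mathcal P_J$ relative to $\mathcal P_0$ is $1+u_y(x_J)$, where $u_y$ has only Fourier coefficients of degree greater than $D$. Also,
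$$\mathbf E_y\|u_y\|_2^2\le\sum_v\frac{\mathbf E_x\big[\Pr[y=v\mid x]^2\big]}{\Pr[y=v]}\le R+1.$$
For a query $\phi$, write $\phi_y=\phi(\cdot,y)$. By Plancherel's identity and Cauchy–Schwarz,
$$\big(\mathbf E_{\mathcal P_J}\phi-\mathbf E_{\mathcal P_0}\phi\big)^2\le(R+1)\,\mathbf E_y\sum_{U\subseteq J,\,|U|>D}\hat\phi_y(U)^2.$$
A fixed set $U$ lies in $J$ with probability at most $N^{-|U|}$. Therefore
$$\mathbf E_J\big(\mathbf E_{\mathcal P_J}\phi-\mathbf E_{\mathcal P_0}\phi\big)^2\le(R+1)N^{-D}. \tag{10}$$

Suppose that an algorithm has cost $q/\tau^2<\epsilon^4N^D$. Fix its randomness, and answer its queries by their exact means under $\mathcal P_0$. This determines at most $q$ queries and a hypothesis $h$, none of which depends on $J$. We may clip $h$ to $[0,1]$, since this does not increase its error. Under $\mathcal P_0$, its $\ell_1$-error is at least $3\epsilon$ by property 3.

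Apply (10) and Markov's inequality to each query and to the function $|y-h(x)|$. Outside an event of probability at most
$$(R+1)N^{-D}\big(4q/\tau^2+1/\epsilon^2\big)<1/2$$
over $J$, all answers are within $\tau/2$ of the means under $\mathcal P_J$, and $h$ has error at least $2\epsilon$ under $\mathcal P_J$.

Now consider the oracle for $\mathcal P_J$ that returns the $\mathcal P_0$-mean whenever it is a valid answer. Averaging over the algorithm's randomness shows that, for some $J$, the algorithm fails against this oracle with probability greater than $1/2$. This proves the first assertion.

For the second assertion, replace $y$ by $g(x_J)$ whenever they differ by more than $1/R$. Now every label is within $\epsilon^\kappa$ of the target. By property 2, the mean of any query changes by at most $2\cdot2^{-s^3/2}$. Under the assumption on $\tau$, this is at most $\min\{\tau/2,\epsilon/2\}$. So the same answers remain valid, and $h$ still has error greater than $\epsilon$. ∎

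*Proof of Theorem 1.2.* Choose $\kappa\in(1,3/2)$ with $a\kappa>1$. We have $\mathrm{opt}_p\le\mathrm{opt}_2$ and $\mathrm{err}_1\le\mathrm{err}_p$, and $C(2\epsilon)^{a\kappa}\le\epsilon$ for small $\epsilon$. So the algorithm solves $((2\epsilon)^\kappa,2\epsilon)$-learning. Apply part 3 of Theorem 1.3 with $\delta=\delta_\kappa/2$. When $n\ge\epsilon^{-3}$, we have $\epsilon^2n\ge n^{1/3}$ and $\epsilon^4\ge n^{-4/3}$, so the resulting bound is $n^{\Omega(\log(1/\epsilon))}$. ∎

## 6 Conclusions

For SQ algorithms, learning coverage functions to error $\epsilon$ changes from polynomial to quasi-polynomial complexity when the label error crosses $\epsilon^{3/2}$, up to arbitrarily small powers of $\epsilon$. The threshold is the same whether error and noise are measured in $\ell_1$ or in $\ell_2$.

Three questions remain open.

1. Can the loss of $\gamma$ in Theorem 1.1 be removed in a fixed polynomial running time?
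2. Does the upper bound in part 2 of Theorem 1.3 hold under the weaker promise $\mathrm{opt}_1\le\epsilon^\kappa$?
3. Our lower bounds are unconditional but apply only to SQ algorithms. Can they be extended to all algorithms under a standard assumption, such as the hardness of sparse parities with noise?

## A Omitted Proofs

*Proof of Lemma 2.1.* Write $h_a=\sum_{U\in\mathcal T}a_U\chi_U$. The function $a\mapsto\mathrm{err}_1(h_a)$ is convex. It has a subgradient $v(a)$ with coordinates $\mathbf E[\mathrm{sign}(h_a(x)-y)\chi_U(x)]$, and $\|v(a)\|_2\le1$ by Bessel's inequality. One batch of queries gives a vector $\tilde v$ within distance $\epsilon/4$ of $v(a)$. In particular, $\|\tilde v\|_2\le2$.

Start at $a_1=0$. For $I=\lceil16/\epsilon^2\rceil$ steps, let $a_{i+1}$ be the projection of $a_i-\lambda\tilde v_i$ onto the unit ball, where $\lambda=\epsilon/8$. For any $a^*$ in the ball,
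$$\|a_{i+1}-a^*\|_2^2\le\|a_i-a^*\|_2^2-2\lambda\langle\tilde v_i,a_i-a^*\rangle+4\lambda^2.$$
Summing over $i$ shows that the average of $\langle\tilde v_i,a_i-a^*\rangle$ is at most $1/(2\lambda I)+2\lambda\le\epsilon/2$. Replacing $\tilde v_i$ by $v(a_i)$ adds at most $\epsilon/2$. By convexity, the average of $a_1,\dots,a_I$ has error at most $\mathrm{err}_1(h_{a^*})+\epsilon$. ∎

*Proof of Lemma 5.2.* Write $Z_W=\sum_{l=0}^L2^lX_l$, where the $X_l\sim\mathrm{Bin}(M_l,\mu)$ are independent and $M-s\le M_l\le M$. Represent $Z_{W'}$ in the same way. Each $X_l$ has mean within $1$ of $s^{10}$. By the Chernoff bound, all the $X_l$ lie within $s^7$ of $s^{10}$, except with probability at most $2s\exp(-s^4/4)\le\xi$. Call such a vector of values *typical*.

Write $z'-z=\sum_{l=0}^Lu_l2^l$ with integers $|u_l|\le s$, and let $P(M',a)=\Pr[\mathrm{Bin}(M',\mu)=a]$. For $|M'-M|\le s$ and $|a-s^{10}|\le2s^7$, the two ratios
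$$\frac{P(M',a+1)}{P(M',a)}=\frac{(M'-a)\mu}{(a+1)(1-\mu)},\qquad\frac{P(M'+1,a)}{P(M',a)}=\frac{(M'+1)(1-\mu)}{M'+1-a}$$
are both $1+O(s^{-3})$.

Map each typical vector $(a_l)$ with $\sum_l2^la_l=z$ to $(a_l+u_l)$. This map is injective, and its images have weighted sum $z'$. Passing from the probability of $(a_l)$ under $W$ to that of its image under $W'$ takes at most $2s(L+1)\le2s^2$ unit changes of the two kinds above. So the two probabilities differ by a factor of $1+O(1/s)\le2$. Summing over the typical vectors, and adding $\xi$ for the others, proves the lemma. ∎
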